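# The Price of Tuning Mixtures of Pointwise and Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise and pairwise learning (PPL) minimizes a weighted sum of a pointwise and a pairwise risk. Its guarantees assume a weight fixed in advance, although the weight is usually tuned on the data. We determine how many more examples are needed to learn all weights from one sample. For $k$ convex, $L$-Lipschitz, $\beta$-smooth losses with regularization strength $\sigma$, the dimension-free sample complexity of accuracy $\varepsilon$ and confidence $1-\delta$ is, up to absolute constants,
$$\frac{L^2}{\sigma\varepsilon}\Big(\log\binom{k+m}{k}+\log\frac1\delta\Big),\qquad m=\Big\lceil\min\Big\{1+\frac\beta\sigma,\ \frac{L}{\sqrt{\sigma\varepsilon}}\Big\}\Big\rceil .$$
Nonsmooth losses correspond to $\beta=\infty$. In PPL, tuning therefore costs the logarithm of the condition number, and a factor $\log n$ without smoothness. For many nonsmooth losses, the rate changes from about $k/n$ to about $n^{-2/3}$ at $k=n^{1/3}$. The main tool is a Gaussian width inequality based on the monotonicity of subgradients.

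## 1 Introduction

A loss may score one example, as in regression, or a pair of examples, as in ranking. PPL combines the two through the risk $\tau R^{point}+(1-\tau)R^{pair}$. Wang et al. (2023) analyzed this objective by algorithmic stability. For each fixed $\tau$, their stability estimate gives regularized risk minimization (RRM) an expected regularized excess risk of order $L^2/(\sigma n)$, in any dimension.

However, $\tau$ is a tuning parameter. One typically trains at many values, inspects the results and keeps one. A bound for each fixed $\tau$ does not cover this procedure. Uniform convergence would cover it, but for convex Lipschitz losses it needs a sample size proportional to the dimension (Feldman 2016). This raises a question:

*Does the dimension-free fast rate survive when the mixing weights may depend on the training sample?*

We answer it for any number of losses, in two steps. First, we show that a variant of stochastic gradient descent (SGD) learns all mixtures with an overhead of $\log\binom{k+m}{k}$. Second, we show that no learner has a smaller overhead. Table 1 compares this with earlier bounds.

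| Reference | Weights covered | Dimension-free | Sample size in units of $L^2/(\sigma\varepsilon)$ |
|---|---|---|---|
| Wang et al. (2023) | one fixed $\tau$ | yes | $O(1)$ |
| Cortes et al. (2020); Súkeník and Lampert (2022) | all | no | depends on the capacity of the class |
| Harvey, Liaw, and Randhawa (2019), with a union bound over a net | all | yes | $O\big(k\log\frac{L^2}{\sigma\varepsilon}\big)$ |
| Theorem 1 | all | yes | $\Theta\big(\log\binom{k+m}{k}\big)$ |

Table 1: Guarantees for mixtures of $k$ losses at constant confidence.

## 2 Related Work

**Learning one mixture.** The analysis of Wang et al. (2023) builds on the pairwise theory of Lei, Ledent, and Kloft (2020). High-probability fast rates for one strongly convex objective are known for RRM (Klochkov and Zhivotovskiy 2021) and for SGD (Harvey, Liaw, and Randhawa 2019). Dewasurendra (2026) studies the sharp tail allowed by uniform stability. These results concern a single objective, and a union bound over weights costs a factor at least linear in $k$.

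**Learning all mixtures.** Cortes et al. (2020) bound the generalization error by covering the set of weights. Súkeník and Lampert (2022) remove the covering term when each objective satisfies uniform convergence. Wegel et al. (2025a) estimate Pareto sets in parametric models. Wegel et al. (2025b) formalize the simultaneous guarantee used below and prove bounds in terms of the capacity of the class. We know of no earlier tight dimension-free bound for the regularized problem.

**Techniques.** We use Maurey's sampling argument (Pisier 1981). Splitting a loss into a linear part and a nonnegative Bregman remainder follows Carmon, Livni, and Yehudayoff (2023). Comparing SGD with the examples it has not yet used follows Shamir (2016). Translating disjoint sets under Gaussian measure is familiar from the dual Sudakov inequality (Ledoux and Talagrand 1991), although we have not seen Lemma 1 elsewhere. The lower bound combines Feldman's (2016) maxima over codes with smooth convex interpolation (Taylor, Hendrickx, and Glineur 2017).

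## 3 Preliminaries

### Mixtures with tunable weights

Let $S=\{z_1,\dots,z_n\}$ be drawn independently from $\rho$. Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal W$. We are given $k\ge2$ measurable losses $\ell_j(w;z,\tilde z)$. A pointwise loss is one that ignores $\tilde z$.

Each loss is convex and $L$-Lipschitz in $w\in\mathbb R^d$, with a $\beta$-Lipschitz gradient. The value $\beta=\infty$ means that no smoothness is assumed, and $\nabla$ then denotes a fixed measurable subgradient.

For $\lambda$ in the probability simplex $\Delta_k$, put $\ell_\lambda=\sum_j\lambda_j\ell_j$ and
$$F_\lambda(w)=\mathbb E_{z,\tilde z}\,\ell_\lambda(w;z,\tilde z)+\frac\sigma2\|w\|^2,\qquad \mathcal E_\lambda(w)=F_\lambda(w)-F_\lambda(w_\lambda),$$
where $w_\lambda$ minimizes $F_\lambda$ over $\mathcal W$. PPL is the case $k=2$, $\lambda=(\tau,1-\tau)$. Comparing $w_\lambda$ with $0$ and using strong convexity gives $\|w_\lambda\|\le L/\sigma$.

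### Learning all mixtures

**Definition 1.** A learner maps $S$ to a family $(\hat w_\lambda)_{\lambda\in\Delta_k}$ in $\mathcal W$. It is *$(\varepsilon,\delta)$-accurate* if, for every $\rho$,
$$\Pr\Big[\sup_{\lambda\in\Delta_k}\mathcal E_\lambda(\hat w_\lambda)\le\varepsilon\Big]\ge1-\delta .$$
The sample complexity $n^*$ is the least $n$ at which every problem with parameters $k,L,\beta,\sigma$, in every dimension, has such a learner.

This guarantee covers every rule for choosing $\lambda$ from $S$. Throughout, $\lesssim$ and $\asymp$ hide absolute constants, and
$$h(l)=\log\binom{k+l}{k},\qquad m=\Big\lceil\min\Big\{1+\frac\beta\sigma,\frac L{\sqrt{\sigma\varepsilon}}\Big\}\Big\rceil .$$

## 4 Main Results

### The price of tuning

**Theorem 1.** For all $k\ge2$, $\beta\in[0,\infty]$, $0<\varepsilon\le L^2/(256\sigma)$ and $0<\delta\le1/16$,
$$n^*\asymp\frac{L^2}{\sigma\varepsilon}\Big(h(m)+\log\frac1\delta\Big).$$

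Theorem 1 combines Theorems 2 and 3 below. To express it as a rate, let $\varepsilon_n$ be the best accuracy attainable with $n$ examples at $\delta=1/16$. We assume $n\ge C\log k$ for a large absolute constant $C$.

**Corollary 1.** For PPL,
$$\varepsilon_n\asymp\frac{L^2}{\sigma n}\log\big(2+\min\{\beta/\sigma,\,n\}\big).$$

**Corollary 2.** For $k$ nonsmooth losses,
$$\varepsilon_n\asymp\frac{L^2}{\sigma}\times\begin{cases}k\log(en/k^3)/n,&k^3\le n,\\[2pt] \big(\log(ek^3/n)/n\big)^{2/3},&k^3\ge n.\end{cases}$$

**Remark 1.** By Corollary 1, the rate $L^2/(\sigma n)$ cannot hold uniformly in $\tau$ for general Lipschitz losses, whatever the algorithm. Smoothness restores the order $1/n$. When $k\ge m$, the overhead is of order $m\log(ek/m)$. At a fixed condition number it thus grows only logarithmically in $k$.

### Excess risk bounds of SGD for all mixtures

Group the sample into pairs $\zeta_i=(z_{2i-1},z_{2i})$, and let $\pi$ be a uniformly random ordering of the pairs. Given $\lambda$, draw $j_1,\dots,j_M$ independently from $\lambda$. Starting from $w_1=0$, set
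$$w_{t+1}=\Pi\Big(w_t-\frac{2}{\sigma(t+1)}\big(\nabla\ell_{j_t}(w_t;\zeta_{\pi(t)})+\sigma w_t\big)\Big),\qquad \bar w=\sum_{t=1}^M\alpha_tw_t. \tag{1}$$
Here $\alpha_t=2t/(M(M+1))$, and $\Pi$ projects onto $\{w\in\mathcal W:\|w\|\le L/\sigma\}$. In PPL, each step is pointwise with probability $\tau$ and pairwise otherwise.

**Theorem 2.** There are absolute constants $C,C'$ with the following property. If $M=\lceil CL^2/(\sigma\varepsilon)\rceil$ and $n\ge C'\frac{L^2}{\sigma\varepsilon}(h(m)+\log\frac1\delta)$, with $\varepsilon,\delta$ as in Theorem 1, then with probability at least $1-\delta$,
$$\sup_{\lambda\in\Delta_k}\mathbb E\big[\mathcal E_\lambda(\bar w)\mid S\big]\le\varepsilon .$$

**Remark 2.** By convexity, the deterministic learner $\hat w_\lambda=\mathbb E[\bar w\mid S]$ is $(\varepsilon,\delta)$-accurate. Alternatively, one may choose $\lambda$ from $S$ in any way and then run (1) once with fresh randomness. The algorithm does not use $\beta$.

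### A width inequality for monotone families

The proof of Theorem 2 rests on the next lemma. We write $\xi$ for a standard Gaussian vector.

**Lemma 1.** Let $\mathcal X$ and $\mathcal M$ be finite sets. Let $U_x$ and $V_{x,\mu}$, for $x\in\mathcal X$ and $\mu\in\mathcal M$, be Euclidean vectors. For each $x$, let $\mathbb E_x$ denote averaging over some distribution on $\mathcal M$, and assume $\mathbb E_x\|V_{x,\mu}\|^2\le b^2$. Suppose that for each $\mu$, every subset of $\mathcal X$ whose distinct elements all satisfy
$$\langle U_x-U_{x'},\,V_{x,\mu}-V_{x',\mu}\rangle<0$$
has at most $\omega$ elements. Then
$$\mathbb E\max_x\langle\xi,U_x\rangle\le\mathbb E\max_x\langle\xi,\,U_x+\mathbb E_xV_{x,\mu}\rangle+b\sqrt{2\log(\omega|\mathcal M|)} .$$

**Remark 3.** Take $\mathcal W=\mathbb R^d$ and $U_\lambda=\sigma w_\lambda$. Let $V_{\lambda,j}$ be subgradients of the unregularized risks at $w_\lambda$ with $U_\lambda+\sum_j\lambda_jV_{\lambda,j}=0$. Subgradients are monotone, so $\omega=1$. Applying the lemma to finite sets of weights gives
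$$\mathbb E\sup_\lambda\langle\xi,w_\lambda\rangle\le\frac L\sigma\sqrt{2\log k}.$$
The set of optimal models may be curved, yet it obeys the classical width bound for a convex hull of $k$ points.

### Lower bounds

**Theorem 3.** For all parameters as in Theorem 1, there is a problem with $d\le k+1$ on which every $(\varepsilon,\delta)$-accurate learner, randomized or not, needs $n\gtrsim\frac{L^2}{\sigma\varepsilon}(h(m)+\log\frac1\delta)$.

The construction uses pointwise losses. Any of them can be replaced by the pairwise loss $\frac12(\ell_j(w;z)+\ell_j(w;\tilde z))$ without changing the risks.

**Remark 4.** RRM does not attain Theorem 1 in general. Appendix B.6 gives $k=16n$ nonsmooth losses with $L=2$ and $\sigma=1$ on which its worst excess risk over $\lambda$ is $\Omega(n^{-1/2})$ with constant probability. The optimal rate for these parameters is $(\log n/n)^{2/3}$.

## 5 Conclusion

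Learning every regularized mixture multiplies the sample complexity by $\log\binom{k+m}{k}$ at constant confidence. This factor is symmetric in the number of losses $k$ and the effective condition number $m$. It is attained by SGD with sampled losses. We leave open whether RRM attains it when $k$ is small.

## A. Notations

| Symbol | Meaning |
|---|---|
| $P$ | the law $\rho\otimes\rho$ of a pair |
| $P_N$, $\nu$ | the empirical law of $N$ independent pairs, and $\nu=P_N-P$ |
| $\lVert\cdot\rVert_P$, $\lVert\cdot\rVert_{P_N}$ | $L^2$ norms of scalar or vector functions |
| $\Delta_{k,l}$ | points of $\Delta_k$ whose coordinates are multiples of $1/l$ |

We have $|\Delta_{k,l}|\le e^{h(l)}$ and $h(1)>1$. Since $h(l)-h(l-1)=\log(1+k/l)$, the function $h$ increases and $h(l)/l$ decreases. Moreover,
$$h(l)\asymp\min\{k,l\}\log\frac{e\max\{k,l\}}{\min\{k,l\}},\qquad h(2l^2)\lesssim h(l)^2. \tag{2}$$
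The first relation is the usual binomial estimate. For the second, if $k\ge l$ then $h(2l^2)\le2l\,h(l)$ and $h(l)\gtrsim l$. If $k<l$, multiplying $1+2l^2/i\le2i(1+l/i)^2$ over $i\le k$ gives $h(2l^2)\le k\log(2k)+2h(l)$, and $h(l)\gtrsim k$.

Besides standard concentration inequalities, we use two results about a bounded Euclidean set $T$ of width $\mathsf w(T)=\mathbb E\sup_{y\in T}\langle\xi,y\rangle$.

- **Sudakov's inequality** (Ledoux and Talagrand 1991, Section 3.3). The set $T$ is covered by $\exp(C\mathsf w(T)^2/a^2)$ balls of radius $a$.
- **Talagrand's comparison theorem** (Talagrand 2014, Section 2.4). If a separable process on $T$ satisfies $\Pr[|\Psi_y-\Psi_{y'}|>t]\le2e^{-t^2/(2\|y-y'\|^2)}$ for all $t>0$, then $\mathbb E\sup_{y,y'}|\Psi_y-\Psi_{y'}|\lesssim\mathsf w(T)$.

## B. Proofs of main theoretical results

Rescaling $w$ and the losses preserves $\beta/\sigma$ and $\sigma\varepsilon/L^2$. In B.2–B.4 we therefore take $L=\sigma=1$. We also replace $\mathcal W$ by its intersection with the unit ball, which changes no $w_\lambda$.

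### B.1 Proof of Lemma 1

After deleting duplicates, we may assume that the $U_x$ are distinct. Let $C_x$ be the set of $\xi$ for which $x$ is the unique maximizer of $\langle\xi,U_\cdot\rangle$. These sets partition the space up to a null set. Write $x(\xi)$ for the maximizer.

Fix $\mu$ and $\theta>0$. If $\xi\in C_x$ and $\xi'\in C_{x'}$ with $x\ne x'$, then $\langle\xi-\xi',U_x-U_{x'}\rangle>0$. Hence $\xi+\theta V_{x,\mu}=\xi'+\theta V_{x',\mu}$ forces $\langle V_{x,\mu}-V_{x',\mu},U_x-U_{x'}\rangle<0$. So no point lies in more than $\omega$ of the translates $C_x+\theta V_{x,\mu}$.

Put $Z_\mu=-\theta\langle\xi,V_{x(\xi),\mu}\rangle-\frac{\theta^2}2\|V_{x(\xi),\mu}\|^2$. With $\varphi$ the Gaussian density,
$$\mathbb Ee^{Z_\mu}=\sum_x\int_{C_x}\varphi(\xi+\theta V_{x,\mu})\,d\xi\le\omega .$$
Therefore $\mathbb E\max_\mu Z_\mu\le\log(\omega|\mathcal M|)$. A maximum dominates an average, so with $\bar V_x=\mathbb E_xV_{x,\mu}$,
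$$-\mathbb E\langle\xi,\bar V_{x(\xi)}\rangle\le\frac{\log(\omega|\mathcal M|)}\theta+\frac{\theta b^2}2 .$$
Optimize over $\theta$, and use $U_x=(U_x+\bar V_x)-\bar V_x$ at $x=x(\xi)$. ∎

### B.2 The width of near-optimal models

Subdifferentiation commutes with expectation for finite convex functions (Bertsekas 1973). So for each $\lambda$ there are measurable $G_j^\lambda(\zeta)\in\partial\ell_j(w_\lambda;\zeta)$ such that, writing $G^\lambda_\mu=\sum_j\mu_jG_j^\lambda$,
$$\langle PG^\lambda_\lambda+w_\lambda,\,w-w_\lambda\rangle\ge0\quad\text{for all }w\in\mathcal W .$$
Define
$$q_\mu^\lambda=PG_\mu^\lambda-PG_\lambda^\lambda,\qquad D_\mu^\lambda(w)=\ell_\mu(w)-\ell_\mu(w_\lambda)-\langle G^\lambda_\mu,w-w_\lambda\rangle\in[0,4],$$
$$B_\mu^\lambda(w)=F_\mu(w)-F_\mu(w_\lambda)-\langle q_\mu^\lambda,w-w_\lambda\rangle .$$
All three are affine in $\mu$, and $B^\lambda_\lambda=\mathcal E_\lambda$. Expanding the square gives
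$$B_\mu^\lambda(w)=PD_\mu^\lambda(w)+\tfrac12\|w-w_\lambda\|^2+\langle PG^\lambda_\lambda+w_\lambda,w-w_\lambda\rangle, \tag{3}$$
where each term is nonnegative on $\mathcal W$.

Fix $r>0$ and a set $\mathcal P\subseteq\mathcal W^2$ with $|\mathcal P|\le e^H$, where $H\ge h:=h(m)$. An *item* is $x=(\lambda,p)$ with $p=(u,v)\in\mathcal P$ and $\mathcal E_\lambda(u)+\mathcal E_\lambda(v)\le r^2$. Pairs that occur in no item are ignored. By (3), every item satisfies
$$\|u-v\|\le\|u-w_\lambda\|+\|v-w_\lambda\|\le2r. \tag{4}$$

For items $x$ and $x'=(\lambda',(u',v'))$, set $s_x=u+v$ and
$$b_\mu(x,x')=B^\lambda_\mu(u')+B_\mu^\lambda(v'),$$
$$T_\mu(x,x')=b_\mu(x,x')+b_\mu(x',x)+b_\mu(x,x)+b_\mu(x',x').$$
The definition of $B$ gives the identity
$$\langle q^\lambda_\mu-q_\mu^{\lambda'},s_x-s_{x'}\rangle=b_\mu(x,x')+b_\mu(x',x)-b_\mu(x,x)-b_\mu(x',x'). \tag{5}$$
By (3) and the triangle inequality through $w_\lambda$,
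$$\|u-u'\|^2+\|v-v'\|^2\le4T_\mu(x,x'),\qquad\|s_x-s_{x'}\|^2\le8T_\mu(x,x'). \tag{6}$$

**Lemma 2.** Let $\eta\ge r\sqrt m$. Let $Y_j(p)$ be Euclidean vectors of norm at most $2$, and put $Y_\mu=\sum_j\mu_jY_j$. Say that two items *clash* for $\mu$ if
$$\|Y_\mu(p)-Y_\mu(p')\|^2>512\,m\,T_\mu(x,x')+2\eta^2 .$$
Suppose that for each $\mu\in\Delta_{k,m}$, every set of pairwise clashing items has at most $\omega$ elements, where $\log\omega\lesssim h$. Then
$$\mathbb E\sup_x\langle\xi,Y_\lambda(p)\rangle\lesssim\sqrt h+\eta\sqrt H .$$

*Proof.* It suffices to treat finite sets of items. Under $\mathbb E_x$, let $\mu$ be the empirical distribution of $m$ independent draws from $\lambda$. Then $\mathbb E_x\mu=\lambda$, $\mathbb E_xq^\lambda_\mu=0$ and $\mathbb E_x\|q_\mu^\lambda\|^2\le1/m$.

*Localization.* Since $F_\mu(w_\mu)\le F_\mu(w_\lambda)$, (3) yields $\|w_\mu-w_\lambda\|\le2\|q^\lambda_\mu\|$. So each item has some $\mu_0\in\Delta_{k,m}$ with $\|w_{\mu_0}-w_\lambda\|\le2/\sqrt m$. Group the items by $\mu_0$.

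There are at most $e^h$ groups, and the supremum over each is a $2$-Lipschitz function of $\xi$. By Gaussian concentration, it is enough to bound the expectation for one group, at an additive cost of $O(\sqrt h)$. Within a group, put $t_x=\sqrt m\,(s_x-2w_{\mu_0})$. By (4), $\|t_x\|\le4+2\eta$.

*The two families.* Let $(\mathbf e_p)_{p\in\mathcal P}$ be orthonormal, and define
$$U_x=\big(Y_\lambda(p),\ t_x,\ \eta\,\mathbf e_p\big),$$
$$V_{x,\mu}=\Big(Y_\lambda(p)-2Y_\mu(p),\ \ 520\sqrt m\,q^\lambda_\mu-t_x,\ \ \Big(\eta+\frac{1040\,m\,b_\mu(x,x)}\eta\Big)\mathbf e_p\Big).$$
Consider $\langle U_x-U_{x'},V_{x,\mu}-V_{x',\mu}\rangle$. By completing the square, its first block is at least $-\|Y_\mu(p)-Y_\mu(p')\|^2$. If $p=p'$, the other two blocks vanish and the inner product is nonnegative. If $p\neq p'$, then by (5) and (6) the other two blocks sum to
$$520\,m\,T_\mu(x,x')-m\|s_x-s_{x'}\|^2+2\eta^2\ge512\,m\,T_\mu(x,x')+2\eta^2 .$$
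Thus a negative inner product implies a clash.

*Moments.* We have $\mathbb E_xb_\mu(x,x)\le r^2$. By (3), the part of $b_\mu(x,x)$ that depends on $\mu$ is an average of $m$ independent variables in $[0,8]$ with mean at most $r^2$. Hence $\mathbb E_xb_\mu(x,x)^2\le r^4+8r^2/m$. Since $mr^2\le\eta^2$, it follows that $\mathbb E_x\|V_{x,\mu}\|^2\lesssim1+\eta^2$. Also,
$$U_x+\mathbb E_xV_{x,\mu}=(0,0,c_x\mathbf e_p)\quad\text{with }0\le c_x\lesssim\eta .$$
Lemma 1 now gives $\mathbb E\max_x\langle\xi,U_x\rangle\lesssim\eta\sqrt H+(1+\eta)\sqrt h$. Projecting onto the first block does not increase the width, and $h\le H$. ∎

### B.3 A uniform holdout bound

In B.3 and B.4, let $M=\lceil1/\varepsilon\rceil$ and $H=h(2M)$. Since $h(l)/l$ decreases,
$$m^2\le4/\varepsilon,\qquad mH\le2Mh\le4h/\varepsilon. \tag{7}$$

**Lemma 3.** Let $\mathcal P\subseteq\mathcal W^2$ be a fixed set with $|\mathcal P|\le e^H$. Let $N\ge C_0h/\varepsilon$ for a large absolute constant $C_0$, and put
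$$\Xi=\sup_{\lambda\in\Delta_k,\ (u,v)\in\mathcal P}\Big\{\big|\nu\big(\ell_\lambda(u)-\ell_\lambda(v)\big)\big|-\tfrac12\mathcal E_\lambda(u)-\tfrac12\mathcal E_\lambda(v)\Big\}.$$
Then $\Pr[\Xi>\varepsilon+36t/N]\le2e^{-t}$ for all $t\ge0$.

*Proof.* For $r^2\ge\varepsilon$, let $\Gamma_r$ be the supremum of $|\nu(\ell_\lambda(u)-\ell_\lambda(v))|$ over the items at level $r$, or zero if there are none. We first prove
$$\mathbb E\Gamma_r\le r^2/16. \tag{8}$$
There are two cases, each with its own functions $Y_j(p)$ of $\zeta$.

- *Smooth case, $\beta\le m$.* Take $Y_j(p)=\nabla\ell_j(v)$ and $\eta^2=mr^2$.
- *Rough case, $\beta>m$.* Take $Y_j(p)=(\ell_j(u)-\ell_j(v))/r$ and $\eta^2=1/h+64mr^2$. Here $m\ge\varepsilon^{-1/2}$, so $r\ge1/m$, and $H\le h(2m^2)\lesssim h^2$ by (2).

In both cases $\|Y_j(p)\|_\infty\le2$ and $\eta\sqrt H\lesssim\sqrt h+r\sqrt{mH}$.

*Step 1: empirical norms.* If $0\le f\le b$, Bernstein's inequality gives $P_Nf\le2Pf+bt/N$ with probability at least $1-e^{-t}$. Apply this with $t=4N/m$ to the squared norms of the functions $Z=Y_\mu(p)-Y_\mu(p')$, for $\mu\in\Delta_{k,m}$. There are at most $e^{3H}$ of them. By (7), $N\ge mH$ and $N\ge m^2$. So outside an event of probability $e^{-\sqrt N}$, all of them satisfy
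$$\|Z\|_{P_N}^2\le2\|Z\|_P^2+4\|Z\|_\infty^2/m. \tag{9}$$

*Step 2: clashing sets.* Fix a sample satisfying (9), and fix $\mu\in\Delta_{k,m}$. We check the hypothesis of Lemma 2 for the norm $\|\cdot\|_{P_N}$.

In the smooth case, convexity and smoothness give
$$\|\nabla\ell_\mu(w)-\nabla\ell_\mu(w_\lambda)\|^2\le2mD^\lambda_\mu(w). \tag{10}$$
Together with (3), this yields $\|Z\|_P^2\le4mT_\mu$. By (6), $\|Z\|_\infty^2\le4m^2T_\mu$. Hence $\|Z\|^2_{P_N}\le24mT_\mu$, and no two items clash.

In the rough case, write $\operatorname{dist}(x,x')=\|Y_\mu(p)-Y_\mu(p')\|_P\le4$. Since $4\|Z\|_\infty^2/m\le64/m\le\eta^2$, a clash implies
$$2\operatorname{dist}(x,x')^2>512\,m\,T_\mu(x,x')+\eta^2. \tag{11}$$
The function
$$Y_\mu(p')-\Big\langle G^\lambda_\mu,\frac{u'-v'}r\Big\rangle=\frac{D^\lambda_\mu(u')-D_\mu^\lambda(v')}r$$
is bounded by $4$ in absolute value. As $D\ge0$, its squared $L^2(P)$ norm is at most $4b_\mu(x,x')/r\le4mT_\mu(x,x')$. By (11), $Y_\mu(p')$ therefore lies within $\operatorname{dist}(x,x')/8$ of the ellipsoid
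$$K_x=\{\langle G_\mu^\lambda(\cdot),y\rangle:\|y\|\le2\}\subset L^2(P).$$
The width of $K_x$ is at most $2\|G^\lambda_\mu\|_P\le2$.

Take a pairwise clashing set of diameter at most $a\le4$, and one of its elements $x$. By Sudakov's inequality, $K_x$ is covered by $e^{C/a^2}$ balls of radius $a/8$. The set thus splits into $\{x\}$ and at most $e^{C/a^2}$ further parts, each of diameter at most $a/2$.

Repeat this for $a=4,2,1,\dots$. By (11), all parts are singletons once $a\le\eta/\sqrt2$. Summing the geometric series gives $\log\omega\lesssim1+\eta^{-2}\lesssim h$.

*Step 3: symmetrization.* Identify $Y_\lambda(p)$ with the vector $y=N^{-1/2}(Y_\lambda(p)(\zeta_i))_{i\le N}$. For independent random signs $\epsilon_i$, put $\Psi_y=\|\sum_i\epsilon_iy_i\|$. Then $\mathbb E_\epsilon\Psi_y\le2$ and $|\Psi_y-\Psi_{y'}|\le\|\sum_i\epsilon_i(y_i-y_i')\|$. By Hoeffding's inequality in Hilbert space, $\Psi$ meets the hypothesis of Talagrand's comparison theorem.

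Symmetrization, that theorem and Lemma 2 give
$$\mathbb E\sup_x\|\nu Y_\lambda(p)\|\lesssim\frac{\sqrt h+\eta\sqrt H}{\sqrt N}+e^{-\sqrt N}\lesssim\sqrt{\frac hN}+r\sqrt{\frac{mH}N}\lesssim\frac r{\sqrt{C_0}}. \tag{12}$$
In the rough case $\Gamma_r=r\sup_x|\nu Y_\lambda(p)|$, so (8) follows.

In the smooth case, write $\ell_j(u)-\ell_j(v)=\langle Y_j(p),u-v\rangle+Q_j(p)$. By (4) and (12), the linear term contributes $O(r^2/\sqrt{C_0})$. The remainder satisfies $0\le Q_j\le\langle\nabla\ell_j(u)-\nabla\ell_j(v),u-v\rangle$. Applying (10) to each $\ell_j$, we get for every item
$$\|Q_j\|_\infty\le4mr^2,\qquad\sum_j\lambda_j\|Q_j\|_P^2\le16mr^4 .$$
By Bernstein's inequality, with probability at least $1-e^{-t}$, all of the at most $e^{2H}$ pairs $(j,p)$ satisfy
$$|\nu Q_j|\lesssim\|Q_j\|_P\sqrt{(H+t)/N}+\|Q_j\|_\infty(H+t)/N .$$
Averaging with weights $\lambda_j$ and integrating the tail gives
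$$\mathbb E\sup_x\sum_j\lambda_j|\nu Q_j|\lesssim r^2\Big(\sqrt{mH/N}+mH/N\Big)\lesssim r^2/\sqrt{C_0}.$$
This proves (8) in the smooth case too.

*Step 4: peeling.* Changing one pair $\zeta_i$ changes $\Gamma_r$ by at most $4r/N$. Put $r_i^2=2^i\varepsilon$. By McDiarmid's inequality, with probability at least $1-2e^{-t}$, every $i\ge0$ satisfies
$$\Gamma_{r_i}\le\frac{r_i^2}{16}+3r_i\sqrt{\frac{t+i}N}\le\frac{r_i^2}8+\frac{36(t+i)}N\le\frac{r_i^2}4+\frac{36t}N .$$
Given $(\lambda,u,v)$, take the least $i$ with $A:=\mathcal E_\lambda(u)+\mathcal E_\lambda(v)\le r_i^2$. Then $r_i^2\le\max\{\varepsilon,2A\}$, and the lemma follows. ∎

### B.4 Proof of Theorem 2

We prove an excess risk of $O(\varepsilon)$ with $M=\lceil1/\varepsilon\rceil$. Dividing $\varepsilon$ by a constant then gives the theorem, since it changes $h(m)$ by at most a constant factor.

We use the regret bound of Lacoste-Julien, Schmidt, and Bach (2012). Let $\phi_t$ be $1$-strongly convex functions, and run the recursion (1) on subgradients of $\phi_t$ of norm at most $2$. For every $w\in\mathcal W$,
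$$\phi_t(w_t)-\phi_t(w)\le\frac4{t+1}+\frac{t-1}4\|w_t-w\|^2-\frac{t+1}4\|w_{t+1}-w\|^2 .$$
Multiplying by $\alpha_t$ and summing gives
$$\sum_t\alpha_t\big(\phi_t(w_t)-\phi_t(w)\big)\le8\varepsilon. \tag{13}$$

*A comparator with few values.* Draw $j_1',\dots,j_M'$ independently from $\lambda$. Let $v$ be the averaged output of the recursion run on the population objectives $F_{j'_t}$. Taking $w=w_\lambda$ in (13) gives $\mathbb E\,\mathcal E_\lambda(v)\le8\varepsilon$.

Generate the $2M$ indices $j_t,j_t'$ by first drawing their empirical distribution in $\Delta_{k,2M}$, and then ordering them by an independent uniform permutation $\pi'$. Fix $\pi'$, the values $\pi(1),\dots,\pi(t-1)$ and the corresponding pairs. Then $(w_t,v)$ lies in a set $\mathcal P_t$ of size at most $e^H$. This set depends neither on $\lambda$ nor on the unused pairs.

The unused pairs are conditionally independent with law $P$, and there are at least $n/4$ of them. Let $\nu_t$ and $\Xi_t$ be the quantities of Lemma 3 for these pairs and $\mathcal P_t$. Integrating the tail in Lemma 3 gives
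$$\mathbb E\exp\big(n(\Xi_t-\varepsilon)/288\big)\le3. \tag{14}$$

*From regret to risk.* Fix $S$ and $\lambda$, and let $\phi_t=\ell_{j_t}(\cdot\,;\zeta_{\pi(t)})+\frac12\|\cdot\|^2$. Condition on $(j_s,\pi(s))_{s<t}$ and on all $j'_s$. Then $j_t$ has law $\lambda$, and $\pi(t)$ is independently uniform on the unused indices. Hence
$$\begin{aligned}\mathbb E[\phi_t(w_t)-\phi_t(v)\mid S]&=\mathbb E\big[\mathcal E_\lambda(w_t)-\mathcal E_\lambda(v)+\nu_t(\ell_\lambda(w_t)-\ell_\lambda(v))\mid S\big]\\&\ge\mathbb E\big[\tfrac12\mathcal E_\lambda(w_t)-\tfrac32\mathcal E_\lambda(v)-\Xi_t\mid S\big].\end{aligned}$$
Apply (13) with $w=v$ and use convexity:
$$\mathbb E[\mathcal E_\lambda(\bar w)\mid S]\le40\varepsilon+2\bar\Xi,\qquad\bar\Xi=\sum_t\alpha_t\,\mathbb E[\Xi_t\mid S].$$
The variable $\bar\Xi$ does not depend on $\lambda$, and it satisfies (14) by Jensen's inequality. So with probability at least $1-\delta$, we have $\bar\Xi\le\varepsilon+288\log(3/\delta)/n\le2\varepsilon$. ∎

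### B.5 Proof of Theorem 3

**Lemma 4.** If $m\ge76$, there is a finite set $\mathcal T\subset\Delta_k$ with $\log|\mathcal T|\gtrsim h(m)$ and $\|\lambda-\lambda'\|^2\ge76/m$ for distinct $\lambda,\lambda'\in\mathcal T$.

*Proof.* Suppose first that $m\ge10^4k$. Take a maximal $\sqrt{76/m}$-separated subset of $[0,1/k]^{k-1}$, and append to each point the coordinate that makes its sum one. The unit ball of $\mathbb R^i$ has volume at most $(2\pi e/i)^{i/2}$. Comparing volumes gives $|\mathcal T|\ge(m/(2736k))^{(k-1)/2}$, which suffices by (2).

Otherwise, put $l=\max\{1,\lfloor\min\{m/76,k/16\}\rfloor\}$, so that $l\asymp m$. A random $l$-subset of $[k]$ meets a fixed one in more than $l/2$ points with probability at most $2^l(l/k)^{l/2}$. Greedy selection therefore gives at least $(k/4l)^{l/2}$ subsets with pairwise intersections at most $l/2$. For $l=1$, take all $k$ singletons.

The uniform distributions on these subsets have squared distances at least $1/l\ge76/m$. Finally, $\log|\mathcal T|\gtrsim h(l)\gtrsim h(m)$. ∎

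Rescale so that $L=4$ and $\sigma=1$. Put $\gamma=2\sqrt\varepsilon\le1/2$, and let $\mathcal W$ be the ball of radius $2$. For a finite set $\mathcal T\subset\Delta_k$ and $\theta\in\{\pm1\}^{\mathcal T}$, let an example be a vector $z=(z_\lambda)_{\lambda\in\mathcal T}$ of independent signs with means $\theta_\lambda\gamma$. We construct losses such that, with $y$ the last coordinate of $w$,
$$\mathcal E_\lambda(w)\ge\tfrac12(y+\theta_\lambda\gamma)^2\quad\text{for all }\lambda\in\mathcal T. \tag{15}$$

*Case $m<76$.* Let $\mathcal T$ be the vertices of $\Delta_k$, let $d=1$, and let $\ell_j(y;z)=z_jy$. Then (15) holds, and $\log|\mathcal T|=\log k\gtrsim h(m)$.

*Case $m\ge76$.* The definition of $m$ gives $\beta\ge m/2$ and $\gamma\le16/m$. Take $\mathcal T$ from Lemma 4, and write $w=(x,y)\in\mathbb R^k\times\mathbb R$. Define
$$A_\lambda(w)=\langle\lambda,x\rangle-\tfrac12\|\lambda\|^2+z_\lambda y,\qquad a_\lambda=\nabla A_\lambda=(\lambda,z_\lambda),$$
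$$\psi(w;z)=\min_{w'\in\mathbb R^{k+1}}\Big\{\max_{\lambda\in\mathcal T}\Big(A_\lambda(w')+\frac{\|a_\lambda\|^2}m\Big)+\frac m4\|w-w'\|^2\Big\},$$
$$\ell_j(w;z)=\psi(w;z)-2x_j .$$
As a Moreau envelope, $\psi$ is convex, $\sqrt2$-Lipschitz and $(m/2)$-smooth. So the losses are admissible.

Keeping one term of the maximum gives $\psi\ge A_\lambda$. Taking $w'=w-2a_\lambda/m$ gives
$$\psi(w;z)\le\max_{\lambda'\in\mathcal T}\big(A_{\lambda'}(w)+\|a_\lambda-a_{\lambda'}\|^2/m\big).$$
At $w^*=(\lambda,-\theta_\lambda\gamma)$, every $\lambda'\ne\lambda$ satisfies
$$A_\lambda(w^*)-A_{\lambda'}(w^*)\ge\tfrac12\|\lambda-\lambda'\|^2-2\gamma\ge6/m\ge\|a_\lambda-a_{\lambda'}\|^2/m .$$
Thus $\psi(w^*;z)=A_\lambda(w^*)$ for every $z$. It follows that
$$F_\lambda(w)\ge\tfrac12\|x-\lambda\|^2+\tfrac12(y+\theta_\lambda\gamma)^2-\|\lambda\|^2-\tfrac12\gamma^2,$$
with equality at $w^*$. This proves (15).

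*Testing.* Since $\gamma^2/2>\varepsilon$, (15) shows that an accurate learner recovers all of $\theta$ from the signs of its last coordinates, with probability at least $1-\delta$.

Let $\theta$ be uniform. The two laws of one coordinate of $z$ have Kullback–Leibler divergence at most $4\gamma^2=16\varepsilon$. By the Bretagnolle–Huber inequality, each $\theta_\lambda$ has Bayes error at least $\frac14e^{-16n\varepsilon}$. These testing problems are independent, so
$$e^{-2\delta}\le1-\delta\le\big(1-\tfrac14e^{-16n\varepsilon}\big)^{|\mathcal T|}\le\exp\big(-\tfrac14|\mathcal T|e^{-16n\varepsilon}\big).$$
Hence $16n\varepsilon\ge\log(|\mathcal T|/(8\delta))\gtrsim h(m)+\log(1/\delta)$. ∎

### B.6 Proofs of the corollaries and Remark 4

Take $L=\sigma=1$, so that Theorem 1 reads $n\asymp h(m)/\varepsilon_n$. For $k=2$ we have $h(m)\asymp\log(1+m)$ and $\log(1/\varepsilon_n)\asymp\log n$. This gives Corollary 1.

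For $\beta=\infty$ we have $\varepsilon_n\asymp m^{-2}$. By (2), $n\asymp m^2k\log(em/k)$ when $k\le m$, and $n\asymp m^3\log(ek/m)$ when $k\ge m$. Solving for $m$ gives Corollary 2.

For Remark 4, let $k=16n$, $\sigma=1$ and $\mathcal W=\mathbb R^k$. The greedy argument in Lemma 4 gives a set $\mathcal T$ of at least $2^n$ uniform distributions on $n$-subsets, with $\langle\lambda,\lambda'\rangle\le1/(2n)$ for $\lambda\neq\lambda'$. Let $(z_\lambda)_{\lambda\in\mathcal T}$ be independent fair bits in $\{0,1\}$, and set
$$\ell_j(w;z)=-w_j+\sqrt n\,\max_{\lambda\in\mathcal T}z_\lambda\Big(\langle\lambda,w\rangle-\frac1{2n}\Big)_+ .$$
These losses are convex and $2$-Lipschitz.

With probability at least $1-1/e$, some $\lambda\in\mathcal T$ has $z_\lambda=0$ in all $n$ examples. For this weight, the nonnegative maximum vanishes on the sample at $w=\lambda$. That point also minimizes $-\langle\lambda,w\rangle+\frac12\|w\|^2$, so RRM returns it. Its excess risk is at least
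$$F_\lambda(\lambda)-F_\lambda(0)=\frac1{4\sqrt n}-\frac1{2n}.\qquad∎$$
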